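# The Price of the Regression: An Exact Efficiency Bound for Honest Control Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratkovic (2019) proposes learning control variables on one part of the data and entering them in an ordinary regression on the rest. We ask how precise such a regression can be, over all ways of learning the controls, if its robust confidence interval is to cover the average causal effect. Under a leverage condition, we find the exact bound. For a continuous treatment, it exceeds the semiparametric bound whenever effects are heterogeneous. For a binary treatment, it does so whenever the partially linear regression is biased. Two controls built with artificial noise come arbitrarily close to it. With homoskedastic outcomes, the ratio of the two bounds is at most 25, and this constant is sharp. A weighted regression removes the loss.

**Key Words:** average causal effect, efficiency bound, robust standard errors, sample splitting

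## 1 Introduction

Applied researchers like to report a causal effect as one line of a regression table. That line has a known defect: when effects vary, the coefficient overweights observations whose treatment is hard to predict (Angrist, 1998; Aronow and Samii, 2016). The usual remedies replace either the regression or its standard error.

Ratkovic (2019) suggests keeping both and changing only the controls. They are learned on separate splits of the data, and they may depend on the treatment as well as the covariates. Proposition 2 of that paper states that the resulting coefficient is semiparametrically efficient and that its robust standard error is valid. The argument starts from an ideal control vector that is taken to make the regression efficient. We ask whether such controls exist and, if they do not, what the best controls achieve.

We give three answers. First, we derive the smallest variance that a valid regression of this kind can report, and we construct controls that approach it. Second, we determine when this variance exceeds the semiparametric bound, and by how much. For binary and continuous treatments, it does so whenever the bias that motivated the method is present. The two conclusions of that proposition then cannot both hold. Third, we show that allowing observation weights restores efficiency.

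## 2 Estimation Principles

Three principles define the procedures we study.

The first is that the controls are *honest*. A learner receives a training split of size $m=O(n)$, which it may subdivide or resample, and returns a vector-valued function $\widehat U$. Observation $i$ of a separate estimation split, of size $n$, receives the controls $\widehat U(X_i,T_i,\xi_i)$. Here $X_i$ is a Euclidean covariate vector, $T_i$ is the treatment, and $\xi_i$ is an independent uniform random number that the learner is free to ignore.

The second is that the last step is an *ordinary regression*. On the estimation split, we regress the outcome on an intercept, the treatment, and the controls. We write $\widehat\theta$ for the treatment coefficient and $\widehat V/n$ for its robust (HC0) variance estimate (White, 1980).

The third is *validity*. For a fixed $z>0$, the interval $\widehat\theta\pm z(\widehat V/n)^{1/2}$ must reach its nominal coverage asymptotically, both at the true distribution and at distributions of order $n^{-1/2}$ away. This is a local form of the requirement in Li (1989). Section 4 states it formally.

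## 3 Overview and Existing Work

Write $W=(X,T)$, whose distribution is unknown. We use the outcome model of Ratkovic (2019),

$$Y=\mu(W)+\epsilon,\qquad \mu=f(X)+\{\theta+\tau(X)\}T,\qquad \mathbb E(\epsilon\mid W)=0,\quad \mathbb E\tau=0. \tag{1}$$

Under ignorability, $\theta$ is the average causal effect. Let $\sigma^2=\mathrm{Var}(Y\mid W)$. Expectations and $L^q$ norms of learned functions are taken over a fresh observation, with the training split held fixed.

### 3.1 Risk 1: The Wrong Weights

A population regression coefficient has the form $\beta=\mathbb E[wY]$. The *implied weight* $w$ is the residual of $T$ on the other regressors, scaled so that $\mathbb E[wT]=1$ (see Chattopadhyay and Zubizarreta, 2023). The weights that recover $\theta$ for every $f$ and $\tau$ form the set

$$\mathcal A=\{a\in L^2(W):\ \mathbb E(a\mid X)=0,\ \mathbb E(aT\mid X)=1\}.$$

The partially linear regression generally has weights outside $\mathcal A$. Its *treatment variance bias* is $\mathbb E[\mathrm{Var}(T\mid X)\tau]/\mathbb E[\mathrm{Var}(T\mid X)]$.

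The member of $\mathcal A$ that minimizes $\mathbb E[\sigma^2a^2]$ is

$$\alpha=\frac{\sigma^{-2}(T-g_*)}{\mathbb E\{\sigma^{-2}(T-g_*)^2\mid X\}},\qquad g_*(X)=\frac{\mathbb E(\sigma^{-2}T\mid X)}{\mathbb E(\sigma^{-2}\mid X)}.$$

The efficient influence function is $\alpha\epsilon+\tau$, and the semiparametric bound is

$$V_{\rm eff}=\mathbb E[\sigma^2\alpha^2]+\mathbb E\tau^2.$$

For efficiency theory and efficient estimators of this and closely related parameters, see Hahn (1998), Graham and Pinto (2018), and Hirshberg and Wager (2021).

### 3.2 Risk 2: The Wrong Residuals

The second risk is the subject of this paper. Let $r$ be the residual of $\mu$ on all the regressors. The coefficient has influence function $w\epsilon+wr$ (White, 1980; Buja et al., 2019). Informally, matching $\alpha\epsilon+\tau$ requires $wr=\tau$, so the regression must be misspecified in exactly the right way. But least squares forces

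$$\mathbb Er=\mathbb E[rT]=\mathbb E[wr]=0,\qquad \mathbb Er^2=\mathbb E[r\mu], \tag{2}$$

and $r=\tau/\alpha$ need not satisfy these equations.

**Earlier Work on Regression Adjustment.** The closest results concern particular specifications. Freedman (2008) shows that additive adjustment can reduce precision in an unbalanced experiment. Lin (2013) repairs this with interactions centered at the sample mean, and Kelley and Wager (2026) compare adjustments at higher order. For a population effect, the interacted regression needs a corrected standard error (Negi and Wooldridge, 2021). Bang and Robins (2005) use a treatment-dependent control, but they average fitted values instead of reading off a coefficient. We know of no earlier lower bound over all control sets other than $V_{\rm eff}$.

## 4 An Efficiency Bound for the Honest Regression

Let $P$ denote the true distribution.

**Assumption 1 (Model)**

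1. *Sampling: the observations are independent draws from $P$, which satisfies (1).*
2. *Positivity: $\mathrm{Var}(T\mid X)$ and $\sigma^2$ are bounded away from zero.*
3. *Moments: $\mathbb EY^8$ and $\mathbb ET^8$ are finite, and $\mathbb E(\epsilon^4\mid W)$ is bounded.*
4. *Heterogeneity: $\mathbb E\tau^2>0$.*

**Assumption 2 (Leverage)** *Let $R=(1,T,\widehat U^\top)^\top$. With probability tending to one, $\mathbb E[RR^\top]$ is nonsingular, and $H=R^\top(\mathbb E[RR^\top])^{-1}R$ satisfies $\mathbb EH^4=o_P(n)$.*

Assumption 2 ensures that textbook regression asymptotics apply. It allows the number of controls to grow, and it does not require them to converge. We write $\beta_n,w_n,r_n$ for the quantities of Section 3 computed from the learned controls.

A *regular path* is a family $P_t$ of distributions of the form (1), with $P_0=P$, that is differentiable in quadratic mean with score $s$. We also require the two identities obtained by differentiating (1): for some functions $q_0,q_1$,

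$$\mathbb E(\epsilon s\mid W)=q_0(X)+q_1(X)T,\qquad \dot\theta:=\tfrac{d}{dt}\theta(P_t)\big|_{t=0}=\mathbb E[\tau s]+\mathbb Eq_1. \tag{3}$$

The regression is *valid* if, along every regular path, its interval covers $\theta(P_{1/\sqrt n})$ with probability at least $2\Phi(z)-1-o(1)$ when both splits are drawn from $P_{1/\sqrt n}$. The constant path is included.

### 4.1 The Lower Bound

Define

$$D(\rho)=\mathbb E[\rho(\mu-\rho)],\qquad \mathcal R=\{\rho\in L^2(W):\ \mathbb E\rho=\mathbb E[\rho T]=0,\ D(\rho)\ge0\}.$$

With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, set

$$V(a,\rho)=\mathbb E[\sigma^2a^2]+\mathbb E\tau^2+\frac{\big(\mathbb E[\sigma\,|\tau-a\rho|]\big)^2}{D(\rho)},\qquad V_{\rm reg}=\inf_{a\in\mathcal A,\ \rho\in\mathcal R}V(a,\rho). \tag{4}$$

**Proposition 1 (Lower Bound)** *Under Assumptions 1 and 2, every valid honest regression satisfies $P(\widehat V\le V_{\rm reg}-\delta)\to0$ for each $\delta>0$.*

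*Proof: See Appendix B.*

In (4), $a$ and $\rho$ are the systematic parts of the weight and the residual. If their product misses $\tau$, the gap must be filled by correlated fluctuations in the two. Equation (2) gives the residual a variance budget of $D(\rho)$. The weight must supply the rest, at the cost shown in the last term of (4).

### 4.2 The Infeasible Controls

Fix $(a,\rho)\in\mathcal A\times\mathcal R$ with $D(\rho)>0$ and with $d=\tau-a\rho$ not almost surely zero. Taking $\mathrm{sgn}(0)=1$, put

$$\lambda=D(\rho)/\mathbb E[\sigma|d|],\qquad k=\lambda\sigma\,\mathrm{sgn}(d).$$

For each observation, consider the quadratic equation in $J$,

$$(a+J)(\rho+kJ)=\tau. \tag{5}$$

Its roots have product $-d/k\le0$. They are therefore real, and they carry exactly one mean-zero distribution, whose variance is $d/k$. Use $\xi$ to draw $J$ from this distribution, and let $w=a+J$ and $r=\rho+kJ$. Then

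$$wr=\tau,\qquad \mathbb Er^2=\mathbb E\rho^2+\lambda\mathbb E[\sigma|d|]=\mathbb E[r\mu],\qquad \mathbb E[\sigma^2w^2]+\mathbb E\tau^2=V(a,\rho). \tag{6}$$

The two controls are

$$U_1=T-w/\mathbb Ew^2,\qquad U_2=\mu-\theta T-r.$$

By (6), $w$ is orthogonal to $1,U_1,U_2$, and $r$ is orthogonal to all four regressors. The regression thus has coefficient $\theta$, implied weight $w$, and residual $\epsilon+r$.

### 4.3 The Feasible Controls

To rule out collinearity, we add $\eta\zeta$ to the weight, where $\eta>0$ is small and $\zeta$ is a fair sign drawn independently of $J$. Let $c=\mathbb Ea^2+\mathbb E[d/k]+\eta^2$.

**Assumption 3 (Estimation Error)** *The pair $(a,\rho)$ is as in Section 4.2, and both functions are in $L^8$. The training split supplies estimates $\widetilde\theta,\widehat\lambda,\widehat c$ of the scalars and estimates $\widehat a,\widehat\rho,\widehat\sigma,\widehat\tau(X)$ and $\widehat\mu=\widehat f(X)+(\widetilde\theta+\widehat\tau)T$ of the functions. Their errors are $o_P(n^{-1/4})$, in $L^8$ for the functions. The estimate $\widehat\sigma$ lies between two positive constants.*

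Draw $J$ from (5) with the estimates substituted, and set

$$w^\circ=\widehat a+J+\eta\zeta,\quad r^\circ=\widehat\rho+\widehat kJ,\quad \widehat U_1=T-w^\circ/\widehat c,\quad \widehat U_2=\widehat\mu-\widetilde\theta T-r^\circ. \tag{7}$$

**Proposition 2 (Two Controls Approach the Bound)** *Under Assumptions 1 and 3, the regression with controls (7) satisfies Assumption 2 and is valid. Moreover,*

$$\widehat V\to V(a,\rho)+\eta^2\{\mathbb E\sigma^2+\mathbb E[\rho\mu]\}$$

*in probability. The infimum of these limits over $(a,\rho,\eta)$ is $V_{\rm reg}$.*

*Proof: See Appendix C.*

A learner that always returns the values belonging to $P$ satisfies Assumption 3. The bound is therefore sharp at every $P$ in Assumption 1, with no smoothness condition.

## 5 The Size of the Loss

### 5.1 When Is the Regression Efficient?

**Proposition 3 (Efficiency)** *Under Assumption 1, $V_{\rm reg}=V_{\rm eff}$ if and only if $\alpha\rho=\tau$ for some $\rho\in\mathcal R$. In particular:*

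*(a) If $T$ has a conditional density that is almost surely positive and continuous at $g_*(X)$, then $V_{\rm reg}>V_{\rm eff}$.*

*(b) If $T$ is binary with propensity score $p(X)$, equality holds if and only if*

$$\mathbb E[\tau p]=\mathbb E[\tau p^2]=0\quad\text{and}\quad \mathbb E\big[(2p-1)\tau\{f+(1-p)\tau\}\big]\ge0.$$

*Proof: See Appendix D.1.*

The equalities in (b) imply $\mathbb E[\tau p(1-p)]=0$. With a binary treatment, then, honest controls can be efficient only if there was no treatment variance bias to remove.

### 5.2 Controls that Converge

The noise in (7) may look avoidable. The next result describes learners that settle down to fixed functions of $W$.

**Proposition 4 (Undercoverage)** *Let Assumptions 1 and 2 hold, with $m/n\to\omega\in(0,\infty)$. Suppose $w_n\to a$ and $r_n\to\rho$ in $L^4$, in probability, for fixed functions $a,\rho$ of $W$. Put $V=\mathbb E[a^2(\sigma^2+\rho^2)]$. The infimum over regular paths of the lower limit of coverage is at most*

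$$2\Phi\left(\frac{z}{\sqrt{1+\mathbb E(\tau-a\rho)^2/(\omega V)}}\right)-1.$$

*If $T$ is binary and the treatment variance bias is nonzero, no such regression is valid, however large $V$ is.*

*Proof: See Appendix D.2.*

### 5.3 The Worst Case

**Proposition 5 (Sharp Constants)** *Consider distributions that satisfy Assumption 1 and have constant $\sigma$.*

*(a) For every type of treatment, $V_{\rm reg}\le25\,V_{\rm eff}$. The constant cannot be lowered, even for binary treatments.*

*(b) Among binary treatments with constant propensity score $p\le1/2$,*

$$\sup\frac{V_{\rm reg}}{V_{\rm eff}}=\begin{cases}(1-p)/p,&1/4\le p\le1/2,\\ 1+8(1-2p)^2,&p\le1/4.\end{cases}$$

*(c) Let $T=g(X)+u$, where $u$ is symmetric, independent of $X$, and has no atom at zero. With $\nu=\mathbb E|u|$, we have $V_{\rm reg}\le\sigma^2/\nu^2+\mathbb E\tau^2$. If in addition $g=0$ and $\mu=\gamma XT$ for a fair sign $X$, then*

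$$V_{\rm reg}\ge\frac{\sigma^2}{\nu^2}\Big\{1-\tfrac14\mathbb E\big(|u|/\nu-4\big)_+^2\Big\}+\mathbb E\tau^2.$$

*The supremum of $V_{\rm reg}/V_{\rm eff}$ is therefore $4/3$ for uniform $u$. For normal $u$, it lies between $1.5706$ and $\pi/2\approx1.5708$.*

*Proof: See Appendices D.3 and D.4.*

The constant 25 is approached as overlap becomes weak. The upper bound in (c) uses the weight $\mathrm{sgn}(u)/\nu$. In the worst case for a uniform treatment, no valid honest regression improves on dichotomizing it.

## 6 Extensions

### 6.1 Weighting the Regression

The loss comes from the unweighted normal equations (2). If they are weighted by $\alpha^2$, then $r=\tau/\alpha$ satisfies them automatically.

**Proposition 6 (An Efficient Weighted Regression)** *Let Assumption 1 hold, and let $\alpha$, $\alpha T-1$, and $\alpha\mu-\theta-\tau$ be linearly independent. Suppose $\widehat\alpha\ne0$ almost surely and that $\widehat\alpha,\widehat\mu,\widehat\tau,\widetilde\theta$ converge as in Assumption 3. Regress $Y$ on*

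$$1,\qquad T,\qquad T-1/\widehat\alpha,\qquad \widehat\mu-(\widetilde\theta+\widehat\tau)/\widehat\alpha,$$

*with observation weights $\widehat\alpha^2$. The coefficient on $T$ has influence function $\alpha\epsilon+\tau$, its robust interval is valid, and $\widehat V\to V_{\rm eff}$ in probability.*

*Proof: See Appendix E.*

For a constant propensity score, these are the "tyranny of the minority" weights of Lin (2013). The proof rewrites the estimator as a doubly robust average with control variates, a form related to the estimator of Tan (2006).

### 6.2 Procedures the Bound Does Not Cover

Proposition 1 concerns exact asymptotic coverage. A researcher who accepts some undercoverage can report a shorter interval, and the undercoverage may be slight when heterogeneity is slight. The proposition also treats the assignment mechanism as unknown, so it does not apply to an experiment with a known design. Standard errors corrected for the first stage, and controls that use other rows of the estimation split, fall outside Section 2.

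Under cross-fitting (Chernozhukov et al., 2018), the bound applies to each split that is valid on its own, and hence to the average of a fixed number of their robust variances. We make no claim about other ways of combining splits.

## 7 Illustrations

### 7.1 An Unbalanced Binary Treatment

Let $X$ be a fair sign, $p=1/3$, $\sigma=1$, and $Y=\gamma XT+\epsilon$ with $\gamma\neq0$. Appendix D.3 gives

$$V_{\rm eff}=4.5+\gamma^2,\qquad V_{\rm reg}=9+\gamma^2.$$

The optimal $\rho$ equals $\gamma X/3$ for treated observations and $-\gamma X/6$ for untreated ones. Solving (5) gives weight $+3$ to every treated observation and to a random quarter of the untreated, and weight $-3$ to the rest. The best regression deliberately places some observations in the wrong group.

### 7.2 A Continuous Treatment

One simulation design in Ratkovic (2019) has $Y=TX^2+\epsilon$ and $T=X+v$, with $X,v,\epsilon$ independent standard normal. Propositions 3 and 5 give $V_{\rm eff}=3<V_{\rm reg}\le2+\pi/2$.

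Suppose the controls converge to what seems ideal: efficient weights ($a=v$) and a correct outcome model ($\rho=0$). With two thirds of the data used for training, Proposition 4 caps the worst-case local coverage of a single split's 95% interval at about 83.4%.

## 8 Conclusion

Honest controls can make an ordinary regression valid for the average causal effect, and two of them are enough. They generally cannot make it efficient. The obstacle is the normal equations, so better machine learning does not remove it, and (4) gives its exact cost. A researcher who wants both a regression table and efficiency can have them by learning observation weights along with the controls.

## A Background and Preliminaries

We use two standard facts about a path that is differentiable in quadratic mean with score $s$ (van der Vaart, 1998, Lemma 25.14, Examples 6.5 and 6.7, and Theorem 8.11). Below, $N$ is standard normal.

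**Fact 1.** The laws of $O(n)$ observations under $P$ and $P_{1/\sqrt n}$ are mutually contiguous. Suppose a statistic of $n$ observations is jointly asymptotically normal with $n^{-1/2}\sum s_i$ under $P$. Then under $P_{1/\sqrt n}$ its limit law is shifted by the limiting covariance.

**Fact 2.** Let $\mathbb Es^2=1$ and $m/n\to\omega>0$. Let $\ell\ge0$ be a bounded, nondecreasing function of $|x|$. For any constant $G$ and any possibly randomized statistics $B_n$ of $m$ observations,

$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{t\in I}\ \mathbb E_{P_{t/\sqrt n}}\ell(B_n+tG)\ \ge\ \mathbb E\,\ell(GN/\sqrt\omega).$$

### A.1 The Regression Expansion

Let $\mathbb P_n$ denote the average over the estimation split. Put

$$e_n=\epsilon+r_n,\qquad V_n=\mathbb E(w_ne_n)^2=\mathbb E[\sigma^2w_n^2]+\mathbb E(w_nr_n)^2,\qquad N_n=\sqrt{n/V_n}\,\mathbb P_n[w_ne_n].$$

**Lemma 1** *Under Assumptions 1 and 2, $V_n$ is bounded away from zero, and*

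$$\sqrt{n/V_n}\,(\widehat\theta-\beta_n)=N_n+o_P(1),\qquad \widehat V/V_n=1+o_P(1),\qquad \mathbb E(w_ne_n)^4/V_n^2=o_P(n).$$

*Proof.* We have $V_n\ge(\inf\sigma^2)\|w_n\|_2^2$ and $1=\mathbb E[w_nT]\le\|w_n\|_2\|T\|_2$, which gives the first claim.

Let $b=(\mathbb E[RR^\top])^{-1/2}R$ and $L=(\mathbb E|b|^8)^{1/8}\ge1$, so that $L^4=o_P(\sqrt n)$. Write $w_n=v^\top b$, where $|v|=\|w_n\|_2=O(V_n^{1/2})$. The population fitted value is at most $|b|\,\|Y\|_2$ in absolute value, so $\|e_n\|_8=O(L)$. Hence $\mathbb E(w_ne_n)^4=O(V_n^2L^8)$, which is the last claim.

Let $M=\mathbb P_n[bb^\top]$. By Chebyshev's inequality, both $M-I$ and $\mathbb P_n[be_n]$ have norm $O_P(L^2/\sqrt n)$. The coefficient on $T$ in any linear combination of the regressors is its inner product with $w_n$. Therefore

$$\widehat\theta-\beta_n=v^\top M^{-1}\mathbb P_n[be_n]=\mathbb P_n[w_ne_n]+O_P(|v|L^4/n).$$

Finally, $\widehat V=\mathbb P_n(\widehat w\widehat e)^2$, where $\widehat w=v^\top M^{-1}b$ and $\widehat e=e_n-b^\top M^{-1}\mathbb P_n[be_n]$. The bounds above give

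$$|\widehat w\widehat e-w_ne_n|\le O_P(|v|L^2/\sqrt n)\,|b|\,(|b|+|e_n|).$$

The empirical $L^2$ norm of the right side is $O_P(|v|L^4/\sqrt n)=o_P(V_n^{1/2})$. Also, $\mathbb P_n(w_ne_n)^2/V_n\to1$ by Chebyshev's inequality. ∎

### A.2 What Validity Requires

For a regular path with score $s$, define

$$B_n=\sqrt{n/V_n}\,(\beta_n-\theta),\qquad G_n(s)=\{\mathbb E[w_ne_ns]-\dot\theta\}/\sqrt{V_n}.$$

Both are determined by the training split and the learner's own randomization. Let $\Psi(x)=\Pr(|N+x|\le z)$.

**Lemma 2** *Under Assumptions 1 and 2, coverage along the path equals $\mathbb E_{P_{1/\sqrt n}}\Psi\{B_n+G_n(s)\}+o(1)$. The regression is valid if and only if $B_n\to0$ and $G_n(s)\to0$ in $P$-probability for every regular path.*

*Proof.* By contiguity, Lemma 1 also holds under $P_{1/\sqrt n}$. Choose $\delta_n\to0$ such that the event $\mathbb E(w_ne_n)^4\le\delta_nnV_n^2$ has probability tending to one.

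Fix any sequence of training outcomes in these events. The covariance $\mathbb E[w_ne_ns]/\sqrt{V_n}$ is bounded. Along any subsequence on which it converges, the Lindeberg theorem and Fact 1 show that $N_n-\mathbb E[w_ne_ns]/\sqrt{V_n}$ is asymptotically standard normal under $P_{1/\sqrt n}$. Since the sequence was arbitrary, the conditional distribution functions converge uniformly over these events. Lemma 1 now gives the coverage formula.

The function $\Psi$ is strictly decreasing in $|x|$, and $\Psi(0)$ is the nominal level. Nominal coverage along the path is thus equivalent to $B_n+G_n(s)\to0$ in probability under $P_{1/\sqrt n}$. By mutual contiguity, this is equivalent to the same convergence under $P$. The constant path has $G_n=0$, which separates the two conditions. ∎

### A.3 Two Families of Regular Paths

*Design paths.* For a bounded, mean-zero function $s(W)$, let $dP_t=(1+ts)\,dP$. The law of $Y$ given $W$ does not change, so the path is regular, with

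$$\dot\theta=\mathbb E[\tau s],\qquad \mathbb E[w_ne_ns]=\mathbb E[w_nr_ns]. \tag{8}$$

*Outcome paths.* Clip $\epsilon$ at a large constant, center it given $W$, and divide by its conditional covariance with $\epsilon$. By Assumption 1, this yields a bounded variable $\kappa$ with $\mathbb E(\kappa\mid W)=0$ and $\mathbb E(\kappa\epsilon\mid W)=1$.

Let $q=q_0(X)+q_1(X)T$ with $q_0,q_1$ bounded, and keep the law of $W$ fixed. Where $|tq|\,\|\kappa\|_\infty\le1/2$, multiply the conditional law of $Y$ by $1+tq\kappa$. Elsewhere, shift $Y$ by $tq$. In both cases the conditional mean becomes $\mu+tq$. The second case has probability $o(t^2)$ because $q\in L^2$. The path is therefore regular with score $s=q\kappa$, and

$$\dot\theta=\mathbb Eq_1,\qquad \mathbb E[w_ne_ns]=\mathbb E[w_nq]. \tag{9}$$

## B Proof of the Lower Bound

The proof measures the gap between the weak limit of a product and the product of the weak limits. This device is familiar from the study of oscillating sequences (Tartar, 1979).

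Suppose the conclusion fails for some $\delta$. By Lemma 1, the event $V_n\le V_{\rm reg}-\delta/2$ has probability bounded away from zero along a subsequence.

Let $\phi_j(W)$ and $\chi_j(X)$ enumerate the indicators of rational rectangles. Apply Lemma 2 to (8) with $s=\phi_j-\mathbb E\phi_j$, and to (9) with $q=\chi_j$ and $q=\chi_jT$. Because $\mathbb E[w_nr_n]=\mathbb E\tau=0$, on this event we have, in probability,

$$\mathbb E[w_nr_n\phi_j]\to\mathbb E[\tau\phi_j],\qquad \mathbb E[w_n\chi_j]\to0,\qquad \mathbb E[w_nT\chi_j]\to\mathbb E\chi_j. \tag{10}$$

A diagonal argument selects a nonrandom sequence of training outcomes along which $V_n\le V_{\rm reg}-\delta/2$ and (10) holds for every $j$.

Along this sequence, $w_n$ and $w_nr_n$ are bounded in $L^2$, and $\|r_n\|_2\le\|\mu\|_2$. Pass to a subsequence on which their conditional expectations given $W$ converge weakly in $L^2(W)$. By (10), the limit for $w_nr_n$ is $\tau$, and the limit for $w_n$ is some $a\in\mathcal A$. Call the third limit $\rho$. By (2), $\mathbb E\rho=\mathbb E[\rho T]=0$ and

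$$\mathbb E(r_n-\rho)^2=\mathbb E[r_n\mu]-2\mathbb E[r_n\rho]+\mathbb E\rho^2\to D(\rho). \tag{11}$$

In particular, $\rho\in\mathcal R$.

Let $\psi=\sigma\,\mathrm{sgn}(\tau-a\rho)$, a bounded function of $W$. Expanding the product and using the three weak limits gives

$$\mathbb E[\psi(w_n-a)(r_n-\rho)]\to\mathbb E[\psi(\tau-a\rho)]=\mathbb E[\sigma|\tau-a\rho|].$$

The Cauchy–Schwarz inequality and (11) then yield

$$\liminf\mathbb E[\sigma^2(w_n-a)^2]\ \ge\ \big(\mathbb E[\sigma|\tau-a\rho|]\big)^2/D(\rho).$$

If $D(\rho)=0$, the same inequality forces the numerator to vanish, in agreement with our convention. Weak convergence also gives

$$\mathbb E[\sigma^2w_n^2]=\mathbb E[\sigma^2a^2]+\mathbb E[\sigma^2(w_n-a)^2]+o(1),\qquad \liminf\mathbb E(w_nr_n)^2\ge\mathbb E\tau^2.$$

Adding these, $\liminf V_n\ge V(a,\rho)\ge V_{\rm reg}$, a contradiction. ∎

## C Proof that the Bound Is Sharp

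**Moments.** The roots of the estimated equation (5) satisfy $|J|\le|\widehat a+\widehat\rho/\widehat k|+(\widehat d/\widehat k)^{1/2}$. Hence all the regressors have $L^8$ norm $O_P(1)$.

Apply Gram–Schmidt in the order $1,T,\widehat U_2,\widehat U_1$. The first two squared lengths are $1$ and $\mathrm{Var}(T)$. The third is at least $\mathbb E\,\mathrm{Var}(r^\circ\mid W)=\widehat\lambda\,\mathbb E[\widehat\sigma|\widehat d|]$, which tends to $D(\rho)>0$. The fourth is at least $\eta^2/\widehat c^2$. Thus $(\mathbb E[RR^\top])^{-1}=O_P(1)$, and Assumption 2 holds.

**Approximate normal equations.** Write $\approx$ for equality up to $o_P(n^{-1/4})$, and note that $\|\widehat d-d\|_4\approx0$. Given $W$, the variables $w^\circ$, $r^\circ$, and $w^\circ r^\circ$ have means $\widehat a$, $\widehat\rho$, and $\widehat\tau$. The conditional second moments of $w^\circ$ and $r^\circ$ are $\widehat a^2+\widehat d/\widehat k+\eta^2$ and $\widehat\rho^2+\widehat\lambda\widehat\sigma|\widehat d|$. It follows that

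$$\mathbb Ew^\circ\approx0,\qquad \mathbb E[w^\circ T]\approx1,\qquad \mathbb E[w^\circ\widehat U_1]\approx0,\qquad \mathbb E[w^\circ\widehat U_2]\approx\mathbb E[a(\mu-\theta T)]-\mathbb E\tau=0.$$

For $e^\circ=Y-\widetilde\theta T-\widehat U_2=Y-\widehat\mu+r^\circ$, it also follows that

$$\mathbb Ee^\circ\approx\mathbb E[e^\circ T]\approx\mathbb E[e^\circ w^\circ]\approx0,\qquad \mathbb E[e^\circ\widehat U_2]\approx D(\rho)-\lambda\mathbb E[\sigma|d|]=0.$$

Let $\Pi$ be the projection onto the span of the regressors, which contains $w^\circ$. The two displays imply $\|w_n-w^\circ\|_8\approx0$ and $\|\Pi e^\circ\|_8\approx0$. Moreover, $e_n=e^\circ-\Pi e^\circ$.

**Bias.** We have

$$\beta_n=\widetilde\theta+\mathbb E[w^\circ e^\circ]+\mathbb E[(w_n-w^\circ)\Pi e^\circ].$$

The last term is $o_P(n^{-1/2})$. Because $a\in\mathcal A$, we have $\mathbb E[a(\mu-\widehat\mu)]=\theta-\widetilde\theta-\mathbb E\widehat\tau$. The first two terms therefore sum to

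$$\widetilde\theta+\mathbb E[\widehat a(\mu-\widehat\mu)]+\mathbb E\widehat\tau=\theta+\mathbb E[(\widehat a-a)(\mu-\widehat\mu)]=\theta+o_P(n^{-1/2}).$$

Thus $B_n\to0$.

**Variance and validity.** Since $w^\circ r^\circ=\widehat\tau+\eta\zeta r^\circ$, we have, up to an $L^2$ error of $o_P(1)$,

$$w_ne_n=a\epsilon+\tau+J\epsilon+\eta\zeta(\epsilon+r^\circ).$$

The four terms are orthogonal. The second moments of the last two converge to $\mathbb E[\sigma|d|]/\lambda$ and $\eta^2\{\mathbb E\sigma^2+\mathbb E[\rho\mu]\}$. With Lemma 1, this gives the limit of $\widehat V$.

The last two terms have mean zero given $(W,Y)$. So for every regular path, $\mathbb E[w_ne_ns]\to\mathbb E[(a\epsilon+\tau)s]$, which equals $\dot\theta$ by (3). Lemma 2 gives validity.

**The infimum.** Suppose $V(a,\rho)<\infty$. If $d$ is not almost surely zero, then $D(\rho)>0$. If $d=0$, replace $\rho$ by $t\rho$ with $t\uparrow1$. The new gap is $(1-t)\tau\ne0$, and $D(t\rho)\ge t(1-t)\mathbb E\rho^2>0$, so the last term of (4) tends to zero. We may thus restrict (4) to pairs with $D(\rho)>0$ and $d\ne0$.

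These pairs form a relatively open subset of $\mathcal A\times\{1,T\}^\perp$, on which $V$ is continuous in $L^2\times L^2$. It remains to approximate them by functions in $L^8$. For $\rho$, truncate and project onto $\{1,T\}^\perp$. For $a$, let $a'$ be a truncation and put $u=T-\mathbb E(T\mid X)$. The orthogonal projection of $a'$ onto $\mathcal A$ is

$$a'-\mathbb E(a'\mid X)+\{1-\mathbb E(a'u\mid X)\}\,u/\mathrm{Var}(T\mid X).$$

It lies in $L^8$ by Assumption 1, and it converges to $a$ as the truncation level grows. Letting $\eta\to0$ completes the proof. ∎

## D Derivations for the Size of the Loss

Norms and inner products here are in $L^2$. Let $\widetilde\mu$ be the residual of $\mu$ on $(1,T)$, which is nonzero because $\mathbb E\tau^2>0$. On $\{1,T\}^\perp$,

$$D(\rho)=\|\widetilde\mu\|^2/4-\|\rho-\widetilde\mu/2\|^2.$$

So $\mathcal R$ is a closed ball in that subspace, it is weakly compact, and $D$ is bounded on it. Taking $\rho=\widetilde\mu/2$ shows that $V_{\rm reg}$ is finite.

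### D.1 Proof of Proposition 3

If $\alpha\rho=\tau$ for some $\rho\in\mathcal R$, then $V(\alpha,\rho)=V_{\rm eff}$. Conversely, suppose $V(a_j,\rho_j)\to V_{\rm eff}$. Because $\sigma^2\alpha$ is affine in $T$ given $X$, every $a\in\mathcal A$ satisfies

$$\mathbb E[\sigma^2a^2]=\mathbb E[\sigma^2\alpha^2]+\mathbb E[\sigma^2(a-\alpha)^2].$$

Hence $a_j\to\alpha$ in $L^2$. Since $D$ is bounded, $a_j\rho_j\to\tau$ in $L^1$. Any weak limit point $\rho\in\mathcal R$ of the $\rho_j$ then satisfies $\alpha\rho=\tau$.

For (a), Assumption 1 bounds $|\alpha|$ by a constant times $|T-g_*|$. The density condition gives $\mathbb E(\alpha^{-2}\mid X)=\infty$, so $\tau/\alpha\notin L^2$.

For (b), $\mathcal A$ has the single element $\alpha=T/p-(1-T)/(1-p)$, and $\rho=\tau/\alpha=\tau(T-1+p)$. Then $\mathbb E\rho=2\mathbb E[\tau p]$ and $\mathbb E[\rho T]=\mathbb E[\tau p^2]$. When both vanish, $D(\rho)=\mathbb E[(2p-1)\tau\{f+(1-p)\tau\}]$. ∎

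### D.2 Proof of Proposition 4

Take a design path with $\mathbb Es^2=1$. We have $V_n\to V$, and (8) gives $G_n(ts)\to tG$ with $G=\mathbb E[s(a\rho-\tau)]/\sqrt V$. Apply Lemma 2 and Fact 2 with $\ell=\Psi(0)-\Psi$. The infimum over $t$ of the lower limit of coverage is at most

$$\mathbb E\Psi(GN/\sqrt\omega)=2\Phi\big(z/\sqrt{1+G^2/\omega}\big)-1.$$

By (2), $a\rho-\tau$ has mean zero. Bounded scores therefore bring $G^2$ arbitrarily close to $\mathbb E(\tau-a\rho)^2/V$.

If the regression is valid, then (10) gives $a\in\mathcal A$ and $a\rho=\tau$, while (2) gives $\rho\in\mathcal R$. For a binary treatment $a=\alpha$, so Proposition 3(b) forces the treatment variance bias to be zero. ∎

### D.3 Proof of Proposition 5(a) and (b)

Rescale $Y$ so that $\sigma=1$, and let

$$\Delta=\inf_{\rho\in\mathcal R}(\mathbb E|\tau-\alpha\rho|)^2/D(\rho).$$

Then $V_{\rm reg}\le V_{\rm eff}+\Delta$, with equality for a binary treatment.

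**A dual formula.** For a function $s(W)$ with $|s|\le1$, define $\bar s=\mathbb E(s\mid X)-\mathbb Es$ and $A=\alpha\bar s$. Let $B$ be the residual of $\alpha s$ on $(1,T)$. Since $\alpha\in\mathcal A$, we have $A\perp1,T$ and $\langle\widetilde\mu,A\rangle=\mathbb E[\tau s]$.

For $K\ge0$, weak compactness shows that $\Delta\le K^2$ if and only if

$$\min_{\rho\in\mathcal R}\ \sup_{|s|\le1}\ \big\{\mathbb E[s(\tau-\alpha\rho)]-K\sqrt{D(\rho)}\big\}\le0.$$

The expression in braces is convex and weakly lower semicontinuous in $\rho$, which ranges over a weakly compact convex set. It is affine and continuous in $s\in L^\infty$. Under these conditions, the theorem of Sion (1958) lets us exchange the minimum and the supremum. By Cauchy–Schwarz on the ball $\mathcal R$, the minimum for fixed $s$ is

$$\tfrac12\langle\widetilde\mu,2A-B\rangle-\tfrac12\|\widetilde\mu\|\sqrt{\|B\|^2+K^2}.$$

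Since $s$ may be replaced by $-s$, we obtain

$$\Delta=\sup_{|s|\le1}\Big\{\frac{\langle\widetilde\mu,2A-B\rangle^2}{\|\widetilde\mu\|^2}-\|B\|^2\Big\}\le\sup_{|s|\le1}Q(s), \tag{12}$$

where

$$Q(s)=\|2A-B\|^2-\|B\|^2=4\,\mathbb E[\alpha^2\bar s(\bar s-s)].$$

For a binary treatment, every function of $W$ is of the form (1). Given $s$ with $Q(s)>0$, choose $\mu=\gamma(2A-B)$ with $\gamma>0$. Then $\mathbb E[\tau s]=\gamma\{\|A\|^2+Q(s)/4\}>0$, so effects are heterogeneous. By (12), $\Delta\ge Q(s)$ for every $\gamma$, while $V_{\rm eff}\to\mathbb E\alpha^2$ as $\gamma\to0$. For a fixed law of $W$ with a binary treatment, it follows that

$$\sup_\mu V_{\rm reg}/V_{\rm eff}=1+\sup_{|s|\le1}Q(s)/\mathbb E\alpha^2. \tag{13}$$

**Part (a).** Since $|\bar s|\le2$, we have $Q(s)\le24\,\mathbb E\alpha^2$, which gives the upper bound.

For sharpness, let $X\in\{0,1\}$ with $P(X=1)=\delta$, $p(0)=1/2$, and $p(1)=\delta^2$. Take $s=1$ on $\{X=1,T=0\}$ and $s=-1$ elsewhere. The cell $\{X=1,T=1\}$ contributes $1/\delta$ to $\mathbb E\alpha^2$, and the other cells contribute $O(1)$. On that cell $s=-1$ and $\bar s\to2$ as $\delta\to0$. Hence $Q(s)/\mathbb E\alpha^2\to24$.

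**Part (b).** Write $s_t=s(X,t)$. With $p$ constant,

$$\frac{Q(s)}{\mathbb E\alpha^2}=4(1-2p)\,\mathrm{Cov}\{ps_1+(1-p)s_0,\ s_0-s_1\}.$$

Let $x,y\in[0,1]$ be the standard deviations of $s_0$ and $s_1$. The covariance is at most $(1-p)x^2+(1-2p)xy-py^2$. This is largest at $x=1$ and $y=\min\{1,(1-2p)/(2p)\}$. Its value there is $1/(4p)$ if $p\ge1/4$, and $2(1-2p)$ otherwise. It is attained when $X$ is a fair sign, $s_0=X$, and $s_1=-yX$. Substituting into (13) proves (b). ∎

At $p=1/3$, this choice gives $2A-B=4.5\,XT$ and $Q(s)=4.5$, which is the example of Section 7.1.

### D.4 Proof of Proposition 5(c)

Take $a=\mathrm{sgn}(u)/\nu\in\mathcal A$ and $\rho=\nu\tau\,\mathrm{sgn}(u)$. Then $a\rho=\tau$, $\mathbb E\rho=\mathbb E[\rho T]=0$, and $\mathbb E[\rho\mu]=\nu^2\mathbb E\tau^2=\mathbb E\rho^2$. This gives the upper bound.

For the lower bound, rescale so that $\sigma=\nu=1$. By Appendix C and (6), it suffices to bound $\mathbb Ew^2$ for the pairs $(w,r)$ of Section 4.2. Here $r=\tau/w$, $\tau^2=\gamma^2$, and $\mu=\tau T$. The identity $\mathbb Er^2=\mathbb E[r\mu]$ thus becomes $\mathbb Ew^{-2}=\mathbb E[T/w]$.

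Let $y=w+1/w$, so that $|y|\ge2$. Using $\mathbb E[wT]=1$ and then minimizing pointwise over $|y|\ge2$,

$$\mathbb Ew^2=\mathbb E[y^2-yT]-1\ \ge\ \mathbb E\big[4-2|T|-\tfrac14(|T|-4)_+^2\big]-1=1-\tfrac14\mathbb E(|T|-4)_+^2.$$

Throughout (c), $V_{\rm eff}=\sigma^2/\mathbb Eu^2+\mathbb E\tau^2$. The ratio is therefore at most $\mathbb Eu^2/\nu^2$, and letting $\gamma\to0$ gives a lower bound on its supremum.

For uniform $u$, the correction term vanishes and $\mathbb Eu^2/\nu^2=4/3$. For standard normal $u$ with density $\varphi$, we have $\nu^2=2/\pi$ and $\mathbb E(|u|-x)_+^2\le4\varphi(x)/x^3$. At $x=4\nu$ this is below $0.000302$. The supremum is thus at least $(\pi/2)(1-0.000302\,\pi/8)>1.5706$. ∎

## E Proof for the Weighted Regression

Multiply each row by $\widehat\alpha$, and define

$$Z=(\widehat\alpha,\ \widehat\alpha T-1,\ \widehat\alpha\widehat\mu-\widetilde\theta-\widehat\tau)^\top,\qquad \Gamma=\widetilde\theta+\widehat\tau+\widehat\alpha(Y-\widehat\mu).$$

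The weighted regression becomes the unweighted regression of $\widehat\alpha Y=\Gamma+Z_3$ on $\widehat\alpha T=1+Z_2$ and $Z$. Its treatment coefficient and robust variance therefore equal those of the intercept in the regression of $\Gamma$ on $(1,Z)$. With $\widehat b$ the vector of slopes in that regression,

$$\widehat\theta=\mathbb P_n\Gamma-\widehat b^\top\mathbb P_nZ.$$

By Hölder's inequality, $Z$ and $\Gamma$ converge in $L^4$, at rate $o_P(n^{-1/4})$, to

$$Z_0=(\alpha,\ \alpha T-1,\ \alpha\mu-\theta-\tau)^\top,\qquad \Gamma_0=\theta+\tau+\alpha\epsilon.$$

The vector $Z_0$ is a function of $W$ with $\mathbb E(Z_0\mid X)=0$. It thus has mean zero and is uncorrelated with $\Gamma_0$, and its covariance matrix is nonsingular by assumption. Consequently, $\mathbb P_nZ$ and $\widehat b$ are both $o_P(n^{-1/4})$. As in Appendix C, $\mathbb E\Gamma-\theta=\mathbb E[(\widehat\alpha-\alpha)(\mu-\widehat\mu)]=o_P(n^{-1/2})$. Chebyshev's inequality now gives

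$$\widehat\theta-\theta=\mathbb P_n[\alpha\epsilon+\tau]+o_P(n^{-1/2}).$$

The sample weight of the intercept is $1-(\mathbb P_nZ)^\top\widehat{\mathrm{Var}}(Z)^{-1}(Z-\mathbb P_nZ)$, and the sample residual is $\Gamma-\widehat\theta-\widehat b^\top Z$. In empirical $L^4$, they converge to $1$ and $\alpha\epsilon+\tau$, so $\widehat V\to V_{\rm eff}$. Finally, $\mathbb E[(\alpha\epsilon+\tau)s]=\dot\theta$ along every regular path by (3), and Fact 1 gives validity. ∎
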